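# M-convex Function Minimization and Its Continuous Relaxation —A Short Proof of the Proximity Theorem—

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a closed proper M-convex function of $n\ge 2$ real variables that is finite at some integer point. The proximity theorem of Moriguchi, Shioura, and Tsuchimura (2011) states that every minimizer of $f$ on $\mathbf Z^n$ is at $L_\infty$ distance less than $n-1$ from some minimizer on $\mathbf R^n$, and vice versa. We give a short proof of this theorem directly from the exchange axiom. The proof applies one lemma twice, and the lemma takes one minimization over a box and one exchange. The supermodularity theorem and the sequence of line searches used in the original proof are not needed.

## 1 Introduction

M-convex functions, due to Murota [6], are one of the two basic classes of functions in discrete convex analysis [7]. One way to minimize such a function is to solve a relaxation in real variables and then search the integer points nearby. Moriguchi, Shioura, and Tsuchimura [4] determined how far this search has to go. The purpose of this paper is to simplify their proof.

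**M-convex function minimization** Fix an integer $n\ge2$ and write $N=\{1,\dots,n\}$. Let $\chi_i$ be the $i$-th unit vector, and let $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$ be the sets of indices at which a vector $x$ is positive and negative, respectively. A function $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* if $\mathrm{dom}_{\mathbf Z}\,g=\{x\in\mathbf Z^n\mid g(x)<+\infty\}$ is nonempty and the following axiom holds.

**(M-EXC[Z])** For all $x,y\in\mathrm{dom}_{\mathbf Z}\,g$ and $i\in\mathrm{supp}^+(x-y)$, some $j\in\mathrm{supp}^-(x-y)$ satisfies
$$g(x)+g(y)\ge g(x-\chi_i+\chi_j)+g(y+\chi_i-\chi_j).$$

For such a function, the problem of interest is
$$(\mathsf{MC})\qquad\text{Minimize}\quad g(x)\qquad\text{subject to}\quad x\in\mathrm{dom}_{\mathbf Z}\,g.$$
It covers, for example, separable convex resource allocation under a submodular constraint [4, Example 1.1].

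**Continuous relaxation** Following Murota and Shioura [8], a convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ with effective domain $\mathrm{dom}_{\mathbf R}f=\{x\in\mathbf R^n\mid f(x)<+\infty\}$ is called *M-convex* if it has the following property.

**(M-EXC[R])** For all $x,y\in\mathrm{dom}_{\mathbf R}f$ and $i\in\mathrm{supp}^+(x-y)$, there are $j\in\mathrm{supp}^-(x-y)$ and $\alpha_0>0$ such that
$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))\qquad(0\le\alpha\le\alpha_0).$$

The function is *closed proper* if it is lower semicontinuous and $\mathrm{dom}_{\mathbf R}f\neq\emptyset$. Any closed proper M-convex function $f$ that agrees with $g$ on $\mathbf Z^n$ defines a continuous relaxation of $(\mathsf{MC})$:
$$(\overline{\mathsf{MC}})\qquad\text{Minimize}\quad f(x)\qquad\text{subject to}\quad x\in\mathrm{dom}_{\mathbf R}f.$$

**Our results** We give a new proof of the main theorem of [4].

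**Theorem 1.1** (Proximity theorem for $(\mathsf{MC})$ [4, Theorem 1.3]). *Let $g$ be an M-convex function on $\mathbf Z^n$, where $n\ge 2$, and let $f$ be a closed proper M-convex function on $\mathbf R^n$ that agrees with $g$ on $\mathbf Z^n$.*

(i) *If $y_*$ is optimal for $(\mathsf{MC})$, then $(\overline{\mathsf{MC}})$ has an optimal solution $x_*$ with $\|x_*-y_*\|_\infty<n-1$.*

(ii) *If $x_*$ is optimal for $(\overline{\mathsf{MC}})$, then $(\mathsf{MC})$ has an optimal solution $y_*$ with $\|y_*-x_*\|_\infty<n-1$.*

In each part, the existence of the second optimal solution belongs to the conclusion. The constant $n-1$ cannot be lowered [4, Example 2.9]. Like the original proof, ours does not require the restriction of $f$ to $\mathbf Z^n$ to be M-convex (Theorem 3.1).

The idea is as follows. Given $y$, call $x$ *reduced* if it is the only minimizer of $f$ on the box spanned by $x$ and $y$. The key lemma says that we can keep any one nonzero component of $x-y$, remove all other components of the same sign, and still have a reduced vector. The components of the opposite sign may shrink in the process. We apply this first to a positive component of size $n-1$, and then to a remaining negative component of size at least one. What is left is a reduced vector $y+\lambda(\chi_k-\chi_j)$ with $\lambda\ge1$, so the integer point $y+\chi_k-\chi_j$ is better than $y$.

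The proof quotes no theorem on M-convex functions. It needs only two facts from analysis: a lower semicontinuous function attains its minimum on a nonempty compact set, and a local minimizer of a convex function is a global minimizer. We do not treat the algorithms of [4] or its $L_1$ bounds for special resource allocation problems.

**Organization** Section 2 sets up notation, records elementary consequences of the exchange axiom, and describes the earlier arguments on which ours builds. The proof occupies Section 3.

## 2 Preliminaries

### 2.1 Definitions and notation

We write $x(i)$ for the $i$-th component of $x\in\mathbf R^n$ and put $x(N)=\sum_{i\in N}x(i)$. A *box* is a product of $n$ nonempty compact intervals, which may be single points. The box spanned by $x$ and $y$ is
$$[x,y]=\{v\in\mathbf R^n\mid \min\{x(i),y(i)\}\le v(i)\le\max\{x(i),y(i)\}\ \ (i\in N)\}.$$
Every box containing $x$ and $y$ contains $[x,y]$. If $v\in[x,y]$ and $v\ne x$, then $\|v-y\|_1<\|x-y\|_1$.

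### 2.2 M-convex functions

Let $f$ be a closed proper M-convex function. We always use (M-EXC[**R**]) with a small $\alpha>0$. In each of the components $i$ and $j$, the two vectors then move toward each other without crossing, and so both new vectors lie in $[x,y]$.

The reflected function $v\mapsto f(-v)$ is also closed proper M-convex. Indeed, its exchange axiom for $(x,y,i)$ is the axiom of $f$ for $(-y,-x,i)$.

The following fact is standard (see [4, Section 2.2]). We include a proof to keep the paper self-contained.

**Proposition 2.1.** *All $x,y\in\mathrm{dom}_{\mathbf R}f$ satisfy $x(N)=y(N)$.*

*Proof.* Suppose that $x(N)>y(N)$. The pairs $u,v\in[x,y]$ with $u(N)=x(N)$, $v(N)=y(N)$, and $f(u)+f(v)\le f(x)+f(y)$ form a nonempty compact set. Take such a pair with $\|u-v\|_1$ minimum. Since $\mathrm{supp}^+(u-v)\ne\emptyset$, (M-EXC[**R**]) gives a closer pair in the same set, a contradiction. □

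### 2.3 Review of proximity theorems and related arguments

**Other classes of functions** Proximity between integer and real optimal solutions was established by Hochbaum and Shanthikumar [1] for separable convex functions under linear constraints. Moriguchi and Tsuchimura [5] obtained it for L-convex functions. Maggiar and Candogan [2] recently carried the relaxation approach of [4] over to sums of M-convex functions with linear coupling constraints.

**M-convex function minimization** The only earlier proof of Theorem 1.1 that we know is that of [4, Section 4.1]. Starting from $y_*$, it performs up to $n-1$ successive line searches in directions $\chi_k-\chi_i$. It shows that the step lengths add up to the gap in component $k$, and then that each step is still improving when taken from $y_*$. Both claims rest on the supermodularity of the projections of $f$ [8, Proposition 3.12]. A further argument with level sets shows that a real minimizer exists.

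That proof has a discrete predecessor in the scaling proximity theorem of Moriguchi, Murota, and Shioura [3] (see also [7, Theorem 6.37]). We keep the plan common to [3] and [4]: fix a component $k$, distribute its gap over the other $n-1$ components, and examine one direction at a time. Our simplification is that both stages become instances of a single lemma, which needs neither a sequence of steps nor supermodularity. The $L_1$ penalty in our proof of (ii) is taken from [4, Section 4.1.2]. We add a limit argument, which also yields the existence of an integer minimizer.

**Minimizers over boxes** Choosing an extremal minimizer and applying one exchange is a familiar technique, used for instance in Shioura's minimizer cut theorem [10]. Our key lemma expresses a form of substitutability. It is akin to the persistence of choice functions induced by M$^\natural$-concave functions in integer variables, shown by Murota and Yokoi [9]. We use neither of these results.

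## 3 Proofs

As in [4, Theorem 4.1], we prove a statement that involves $f$ alone. Theorem 1.1 is the case where the restriction of $f$ to $\mathbf Z^n$ is $g$.

**Theorem 3.1.** *Let $n\ge2$, and let $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be a closed proper M-convex function with $\mathrm{dom}_{\mathbf R}f\cap\mathbf Z^n\ne\emptyset$.*

(i) *If $y$ minimizes $f$ on $\mathbf Z^n$, then $f$ has a minimizer $x$ on $\mathbf R^n$ with $\|x-y\|_\infty<n-1$.*

(ii) *If $x$ minimizes $f$ on $\mathbf R^n$, then $f$ has a minimizer $y$ on $\mathbf Z^n$ with $\|y-x\|_\infty<n-1$.*

### 3.1 A key lemma

Fix $y\in\mathrm{dom}_{\mathbf R}f$. We say that $x\in\mathrm{dom}_{\mathbf R}f$ is *reduced* (with respect to $y$) if
$$f(x)<f(v)\qquad\text{for all } v\in[x,y]\setminus\{x\}.$$

*On any box $S$ containing $y$, the function $f$ has a reduced minimizer.* To see this, note that the minimizers of $f$ on $S$ form a nonempty compact set, and take one, say $x$, that is nearest to $y$ in the $L_1$ distance. Every other point of $[x,y]$ lies in $S$ and is nearer to $y$, so it is not a minimizer.

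**Lemma 3.2.** *Let $x$ be reduced.*

(i) *If $k\in\mathrm{supp}^+(x-y)$, then some reduced $z\in[x,y]$ satisfies $z(k)=x(k)$ and $\mathrm{supp}^+(z-y)=\{k\}$.*

(ii) *If $k\in\mathrm{supp}^-(x-y)$, then some reduced $z\in[x,y]$ satisfies $z(k)=x(k)$ and $\mathrm{supp}^-(z-y)=\{k\}$.*

*Proof.* Part (ii) is part (i) for the reflected function and the vectors $-x,-y$. For (i), let $z$ be a reduced minimizer of $f$ on the box
$$S=\{v\in[x,y]\mid v(i)\le y(i)\ \text{ for all } i\ne k\},$$
which contains $y$. It suffices to show that $z(k)=x(k)$. Otherwise $z(k)<x(k)$, and (M-EXC[**R**]) gives $j\ne k$ and $\alpha>0$ such that
$$x'=x-\alpha(\chi_k-\chi_j),\qquad z'=z+\alpha(\chi_k-\chi_j)$$
lie in $[x,z]\subseteq[x,y]$ and satisfy
$$f(x')+f(z')\le f(x)+f(z).\tag{3.1}$$
Since $x$ is reduced, $f(x')>f(x)$. Only the $k$-th component increases from $z$ to $z'$, so $z'\in S$ and $f(z')\ge f(z)$. These two inequalities contradict (3.1). □

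### 3.2 Proof of Theorem 3.1 (i)

Let $y$ minimize $f$ on $\mathbf Z^n$, and let $x$ be a reduced minimizer of $f$ on the cube
$$Q=\{v\in\mathbf R^n\mid\|v-y\|_\infty\le n-1\}.$$
It suffices to show that $\|x-y\|_\infty<n-1$. For then $x$ is in the interior of $Q$, so it is a local minimizer of $f$ and hence a global one.

Suppose that $|x(k)-y(k)|=n-1$ for some $k$. By reflection, we may assume that $x(k)-y(k)=n-1$. Lemma 3.2 (i) gives a reduced $z$ with $z(k)=x(k)$ and $\mathrm{supp}^+(z-y)=\{k\}$. By Proposition 2.1,
$$\sum_{i\ne k}\bigl(y(i)-z(i)\bigr)=z(k)-y(k)=n-1.\tag{3.2}$$
The sum has $n-1$ terms, so $\lambda=y(j)-z(j)\ge1$ for some $j\ne k$.

Lemma 3.2 (ii), applied to $z$ and $j$, gives a reduced $w\in[z,y]$ with $w(j)=z(j)$ and $\mathrm{supp}^-(w-y)=\{j\}$. Since $w\in[z,y]$, we also have $\mathrm{supp}^+(w-y)\subseteq\{k\}$. As $w(N)=y(N)$, it follows that
$$w=y+\lambda(\chi_k-\chi_j).$$
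The vector $w$ is reduced and differs from $y$, so $f(w)<f(y)$. Convexity now gives
$$f(y+\chi_k-\chi_j)\le\Bigl(1-\frac1\lambda\Bigr)f(y)+\frac1\lambda f(w)<f(y),$$
which contradicts the minimality of $y$ on $\mathbf Z^n$. □

### 3.3 Proof of Theorem 3.1 (ii)

Let $x$ minimize $f$ on $\mathbf R^n$. For $\delta>0$, put
$$f_\delta(v)=f(v)+\delta\|v-x\|_1 .$$
This function is closed proper convex. It inherits (M-EXC[**R**]) from $f$, because a small exchange replaces two values $a>b$ of a component by $a-\alpha$ and $b+\alpha$, and
$$|a-\alpha-c|+|b+\alpha-c|\le|a-c|+|b-c|\qquad(c\in\mathbf R,\ 0\le\alpha\le a-b).$$

Since $f_\delta(v)\ge f(x)+\delta\|v-x\|_1$, the vector $x$ is the only minimizer of $f_\delta$ on $\mathbf R^n$, and the level sets of $f_\delta$ are bounded. As $f_\delta$ is finite at some integer point, it has a minimizer $y_\delta$ on $\mathbf Z^n$. Part (i), applied to $f_\delta$, gives $\|y_\delta-x\|_\infty<n-1$.

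Only finitely many integer points satisfy this bound. Hence one of them, say $y$, equals $y_\delta$ along a sequence $\delta\to0$. For each $v\in\mathbf Z^n$, taking the limit in $f_\delta(y)\le f_\delta(v)$ along this sequence gives $f(y)\le f(v)$. Thus $y$ minimizes $f$ on $\mathbf Z^n$, and $\|y-x\|_\infty<n-1$. □
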